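# Higher Moments Matter Too: Exact Identifiability of Mean, Variance, and Higher-Order Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cause can shift a variable, rescale it, or change the shape of its distribution. Chikahara (2026) gave sufficient conditions for recovering the first two effects as separate *mean* and *variance* causal graphs: nonlinear means, non-constant piecewise variance functions, and Gaussian noise. We replace these conditions with an exact criterion and extend the theory to moments of every order. Each conditional density may be the exponential of a polynomial of unknown degree, with coefficients that are measurable functions of the parents. We assume only that the true mechanisms do not concentrate at infinity in a specific way. We prove that the mean and variance graphs are jointly identifiable if and only if there is no reversible linear Gaussian edge, and we describe all observationally equivalent models. The skewness, kurtosis, and all higher-order graphs remain identifiable even when the causal graph does not. Two three-variable examples show that the assumption cannot be dropped.

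## 1 Introduction

An edge in a causal graph does not say *how* a cause changes the distribution of its effect. Chikahara [5] addressed this by attaching two graphs to a heteroscedastic noise model (HNM), one for conditional means and one for conditional variances. The identifiability theorem of that paper is sufficient but not necessary, and it requires Gaussian noise. A theory for higher moments is left open there. The following example suggests what such a theory has to explain.

**Example 1.1.** Let $X_1,X_2,E_3$ be independent standard Gaussians, let $X_3=X_1X_2+E_3$, and let $X_4$ have conditional density proportional to $\exp(-t^4+t\tanh X_3)$. Here $X_1$ is not an input of any variance function. Yet the same distribution is generated by
$$X_3=\sqrt{1+X_1^2}\,E_3',\qquad X_2=\frac{X_1X_3}{1+X_1^2}+\frac{E_2'}{\sqrt{1+X_1^2}},$$
with standard Gaussian $E_2',E_3'$ and with $X_1,X_4$ as before. Now $X_1$ controls two variances. The mean and variance graphs have both changed, while the effect of $X_3$ on the skewness of $X_4$ has survived.

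This raises two questions. *Are such Gaussian exchanges the only obstacle to identifiability? Do higher-order effects always survive?* Under one assumption on the true model, both answers are positive. **We contribute the following.**

- **An exact criterion.** The mean and variance graphs are jointly identifiable exactly when no edge is reversible (Theorem 3.3(ii)). Linear means, constant variances, and non-Gaussian noise are all allowed. The theorem of [5] follows as a special case (Corollary 3.4 and Remark 3.5).
- **The full equivalence class.** Equivalent models are connected by exchanges of neighbors that are conditionally independent or conditionally Gaussian (Theorem 3.3(i)). No faithfulness or smoothness is needed.
- **Graphs of every order.** The moment graphs of order three and higher are identifiable whether or not a reversible edge exists (Theorem 3.3(iii)).

## 2 Background to Mean and Variance Causal Graphs

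A structural causal model (SCM) generates each of $X_1,\dots,X_d$ from its parents in a directed acyclic graph (DAG) and from its own independent noise. In the mean-variance HNM of [5],
$$X_j=m_j(\boldsymbol X_{\mathrm{pa}^M(j)})+v_j(\boldsymbol X_{\mathrm{pa}^V(j)})\,E_j,\qquad v_j>0. \tag{1}$$
The two kinds of parents define the mean graph $G^M$ and the variance graph $G^V$, which share a topological ordering. Theorem 3.5 of [5] states that, under causal sufficiency and causal minimality, both graphs are identifiable if

- (A) every $m_j$ is nonlinear,
- (B) every $v_j$ is piecewise and non-constant, and
- (C) every $E_j$ is Gaussian.

The standardized noise in (1) has a fixed law, so no parent can affect skewness or kurtosis. Higher-order graphs need a larger model.

## 3 Towards Causal Graphs of Every Moment

We define the model in Section 3.1 and state the results in Section 3.2. All null sets are Lebesgue null sets, and functions that agree almost everywhere (a.e.) are identified.

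### 3.1 Maximum-Entropy HNM with Moment Causal Graphs

Let $\mathcal E_K$ be the set of probability densities $e^{q}$ on $\mathbb R$, where $q$ is a real polynomial of degree at most $K$. Each maximizes entropy given its first $K$ moments. The class $\mathcal E_2$ consists of the Gaussians, and $\mathcal E_4$ already contains skewed and bimodal laws.

A **maximum-entropy HNM** consists of an ordering of the variables and, for each $j$, a Borel *mechanism*
$$p_j(\,\cdot\mid \boldsymbol x_{\mathrm{pre}(j)})\in\mathcal E_K ,$$
the conditional density of $X_j$ given its predecessors. Root nodes are included, and $K$ is any finite number. Applying conditional quantile functions to independent uniform noises makes this an SCM.

Let $m_j$ and $v_j$ be the conditional mean and standard deviation, and write $X_j=m_j+v_jE_j$. The *moment functions* are
$$c_j^{(1)}=m_j,\qquad c_j^{(2)}=v_j,\qquad c_j^{(k)}=\mathbb E[E_j^k\mid \boldsymbol X_{\mathrm{pre}(j)}]\quad(k\ge3).$$
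The **$k$-th moment causal graph** $G^{(k)}$ contains $i\to j$ if $c_j^{(k)}$ depends on $x_i$. Thus $G^{(1)}=G^M$ and $G^{(2)}=G^V$, while $G^{(3)}$ and $G^{(4)}$ are the skewness and kurtosis graphs. The union of all these graphs is the moment-agnostic graph $G$. Its parent set $\mathrm{pa}(j)$ consists of the variables on which $p_j$ depends (Appendix A).

An ordering is **admissible** if some maximum-entropy HNM with that ordering, of any degree $K$, generates the observed distribution. An admissible ordering determines its mechanisms. A graph or mechanism is **identifiable** if it is the same for all admissible orderings.

**Remark 3.1 (Connection to existing SCM classes).** The case $K=2$ is model (1) with Gaussian noise. For larger $K$ we obtain model (1) with non-Gaussian noise of unknown shape, and also models whose noise shape varies with the parents. The competing models form a larger class than in [5], so identifiability here implies identifiability there.

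### 3.2 Identifiability Results

A **section** of $p_j$ along $x_i$ is the family $s\mapsto p(t\mid s)$ obtained by setting $x_i=s$ and freezing the other inputs. We call a section

- *constant* if it does not depend on $s$;
- *linear Gaussian* if it is $\mathcal N(a+bs,c^2)$ for constants $a,b,c$;
- *polynomial* if $p(t\mid s)=e^{P(s,t)}/Z(s)$ for a polynomial $P$;
- *collapsing* if it is polynomial but is not a location family $g(t-\mu(s))$;
- *pinched* if it is Gaussian for a.e. $s$, with standard deviation $O(1/|s|)$ as $|s|\to\infty$.

An edge $i\to j$ of $G$ is **exceptional** if almost every section of $p_j$ along $x_i$ is constant, linear Gaussian, or collapsing.

**Assumption 3.2 (No collapse).** *Every node $j$ of the true model satisfies at least one of the following.*

- *(a) No edge into $j$ is exceptional.*
- *(b) Along each edge into $j$, almost every section is neither collapsing nor pinched.*

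Nothing of this kind is required of competing models. Condition (b) holds whenever the conditional density is bounded along each section (Lemma A.1). In model (1), for instance, it holds if $v_j$ is bounded away from zero.

A **Gaussian swap** exchanges two neighbors $i,j$ of an admissible ordering, provided that, for a.e. value of the variables before them, the pair $(X_i,X_j)$ is conditionally independent or conditionally bivariate Gaussian. The result is again admissible, and the inverse exchange is again a Gaussian swap.

An edge $i\to j$ of $G$ is **reversible** if both of the following hold.

1. It is the only directed path from $i$ to $j$.
2. For a.e. value of the variables in $(\mathrm{pa}(i)\cup\mathrm{pa}(j))\setminus\{i\}$, either the section of $p_j$ along $x_i$ is constant, or that section is linear Gaussian and $p_i$ is Gaussian.

Reversibility can be read off $G$ and the two mechanisms $p_i,p_j$. Every reversible edge is exceptional.

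**Theorem 3.3.** *Let the data follow a maximum-entropy HNM that satisfies Assumption 3.2.*

*(i) An ordering is admissible if and only if it can be reached from the true ordering by Gaussian swaps. At most $\binom d2$ swaps are needed.*

*(ii) The pair $(G^M,G^V)$ is identifiable if and only if $G$ has no reversible edge. If there is none, all mechanisms are identifiable. If there is one, $G^M$ is not identifiable.*

*(iii) In either case, $c_j^{(k)}$ and $G^{(k)}$ are identifiable for all $j$ and all $k\ge3$. So is the entire mechanism of each node whose conditional law is non-Gaussian a.e.*

*For $d=2$, these conclusions hold without Assumption 3.2.*

*Proof sketch.* The full proof is in Appendix B. Let $Y$ be last in the true ordering, and let $U_1,\dots,U_r$ follow it in a competing ordering. We show, for $k=r,\dots,1$, that $(Y,U_k)$ is conditionally independent or Gaussian. This lets us move $Y$ to the end and induct on $d$.

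The difficulty is that the law of $Y$ given $U_1,\dots,U_{k-1}$ is not known to lie in $\mathcal E_K$. A non-Gaussian normalizing integral created at one step might be cancelled at another. We show that all these integrals lie in a ring of solutions of linear differential equations, and that their product is a unit of this ring. Hence each is a unit. For a dependent location family, this forces the pair to be Gaussian. ∎

**Corollary 3.4.** *Consider model (1), where the log-density of $E_j$ is a polynomial of degree $n_j$. Suppose that for each edge $i\to j$, on a non-null set of values of the other parents, one of the following holds as a function of $x_i$:*

1. *$v_j^{-n_j}$ is not a polynomial;*
2. *$v_j$ is constant and $m_j$ is not affine;*
3. *$v_j$ is constant, $m_j$ is not constant, and $n_j>2$.*

*Then $G^M$ and $G^V$ are identifiable.*

*Proof.* In case 1 the section is not polynomial, by Lemma A.1. In cases 2 and 3 it is a location family that is neither constant nor linear Gaussian. So no edge is exceptional. Hence Assumption 3.2(a) holds and no edge is reversible. ∎

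**Remark 3.5 (Recovering the theorem of [5]).** The proof in [5] applies (A) and (B) with the other parents frozen, and it uses "piecewise" to exclude polynomial forms of the inverse scale. Indeed, $v^{-2}$ is not a polynomial if $v$ is a non-constant piecewise polynomial, or the exponential of a non-constant piecewise linear function. Read this way, (A)–(C) place each variance edge in case 1 and each remaining edge in case 2, with $n_j=2$.

A coordinatewise reading is needed. With standard Gaussian $X_1,E_2,E_3$ and $v=1+|X_1|$, let
$$X_2=|X_1|+vE_2,\qquad X_3=X_2+2|X_1|+vE_3 .$$
Reversing $2\to3$ gives $X_3=3|X_1|+\sqrt2\,vE_3'$ and $X_2=(X_3-|X_1|)/2+vE_2'/\sqrt2$. In both models, nodes 2 and 3 satisfy (A) and (B) as functions of all their inputs jointly.

## 4 Necessity of a No-Collapse Assumption

Without Assumption 3.2, every part of Theorem 3.3 can fail at $d=3$.

**Example 4.1 (Parts (i) and (ii)).** With standard Gaussian $X_1,E_2,E_3$, let
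$$X_2=\sqrt{1+X_1^2}\,E_2,\qquad X_3=\frac{X_1|X_2|}{1+X_1^2}+\frac{E_3}{\sqrt{1+X_1^2}} .$$
No edge is reversible, since $1\to2$ and $1\to3$ change the variance and $2\to3$ is nonlinear. Multiplying the three densities gives a constant times
$$\exp\Big(-\tfrac12\big[x_1^2+x_3^2+(|x_2|-x_1x_3)^2\big]\Big).$$
This is symmetric in $x_1$ and $x_3$. So the ordering $(3,2,1)$ is admissible, and its mean and variance graphs differ from the true ones.

At a Gaussian node, condition (b) says only that $v_j$ is not $O(1/|x_i|)$ along sections (Lemma A.1). Here $v_3\sim1/|x_1|$, so this rate is sharp.

**Example 4.2 (Part (iii)).** Let $X_1$ have density proportional to $e^{-t^4}$, and let $X_2=X_1+E_2$ with standard Gaussian $E_2$. Given $X_2$, draw $X_3$ as an independent copy of $X_1$, so that
$$p_3(t\mid x_2)\propto\exp(-t^4-t^2/2+x_2t).$$
By symmetry, $(3,2,1)$ is admissible. The log-normalizer $\Lambda(x_2)$ is analytic and even. It is not quadratic, because $p_3$ is not Gaussian. Hence the third cumulant $\Lambda'''$ is odd and not identically zero, and $2\to3$ belongs to $G^{(3)}$. In the reversed ordering, node 3 has no parents.

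## 5 Related Work

### 5.1 HNM-based Causal Discovery

Khemakhem et al. [10] described the reversible bivariate Gaussian HNMs. Yin et al. [19] and Chikahara [5] derived multivariate sufficient conditions from that result. For general noise, Immer et al. [8] and Strobl and Lasko [16] showed that reversibility forces a differential equation. Xia et al. [18] recently extended this approach to bounded variables in any dimension.

These results give sufficient conditions and keep the noise shape fixed. Those for general noise cover laws outside $\mathcal E_K$, so they neither contain Theorem 3.3 nor follow from it.

Theorem 3.3(i) is modeled on the covered edge reversals of Chickering [4] and on their analogue due to Rothenhäusler et al. [14]. The latter treats additive mechanisms with homoscedastic Gaussian noise.

### 5.2 Causal Discovery with Exponential Families

Maximum-entropy conditionals were used for causal inference by Janzing et al. [9]. The closest general theory is that of Bodik and Chavez-Demoulin [3], which also allows arbitrary root distributions. Applied to $\mathcal E_K$, their explicit criterion orients an edge when the natural parameters are not polynomials of degree at most $K$ in the cause. The identifiability of non-polynomial edges is essentially their result.

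Our contribution concerns the polynomial sections, on which an exact criterion depends. The multivariate results in [3, 5, 18, 19] use the reduction of Peters et al. [12], which needs bivariate identifiability against an arbitrary competing marginal. For $\mathcal E_4$ this already fails for the pair $(X_1,X_2)$ of Example 4.2. Appendix B.2 replaces that reduction.

## 6 Conclusion

For maximum-entropy HNMs without collapse, Gaussian swaps account for all observational ambiguity. This gives an exact criterion for the pair of mean and variance graphs, and it identifies every higher-order graph. We have not classified the equivalences that arise when Assumption 3.2 fails. Estimation from finite samples and conditionals outside $\mathcal E_K$ are also beyond the scope of this paper.

## A Assumptions

Causal sufficiency, acyclicity, and a shared ordering are built into the model. Causal minimality holds by the definition of $G$. To see this, suppose $p,q\in\mathcal E_K$ share their first $K$ moments. Then $\int(p-q)\log(p/q)=0$, so $p=q$. Hence $p_j$ depends on $x_i$ exactly when some $c_j^{(k)}$ does.

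The joint density is therefore $\prod_jp_j(x_j\mid\boldsymbol x_{\mathrm{pa}(j)})$. Every topological ordering of $G$ is admissible and has the true mechanisms.

The next lemma makes Assumption 3.2 easy to check.

**Lemma A.1.**

1. *In a collapsing or pinched section, $\sup_tp(t\mid s)\to\infty$ as $|s|\to\infty$.*
2. *Let a section be the law of $m(s)+v(s)E$, where $E$ has a fixed polynomial log-density of degree $n$. If the section is polynomial, then $v^{-n}$ is a polynomial. If it is collapsing, this polynomial is non-constant.*
3. *A Gaussian collapsing section is pinched.*

*Proof.* Part 1 is immediate for pinched sections and is Lemma B.2(1) for collapsing ones. For part 2, the coefficient of $t^n$ in $P(s,t)$ is a nonzero constant times $v(s)^{-n}$, and constant $v$ gives a location family. For part 3, $v^{-2}$ is a non-constant polynomial that is positive a.e., so its degree is at least two. ∎

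## B Identifiability Proof

We prove Theorem 3.3 in four steps.

1. We study bivariate densities with a polynomial logarithm (Appendix B.1).
2. We show that normalizing integrals cannot cancel along an ordering (Appendix B.2).
3. We determine the admissible orderings in any dimension (Appendix B.3).
4. We deduce the statements on moment graphs (Appendix B.4).

### B.1 Bivariate Case ($d=2$)

The first lemma is a special case of the Arnold–Strauss characterization [1].

**Lemma B.1.** *Let $\ell(s,t)$ be Borel. Suppose it is a polynomial of degree at most $K$ in $t$ for a.e. $s$, and likewise in $s$ for a.e. $t$. Then $\ell$ is a polynomial.*

*Proof.* Write $\ell(s,t)=\sum_ka_k(s)t^k$ a.e. The $a_k$ are Borel, being fixed linear combinations of the integrals $\int_0^1\ell(s,t)t^l\,dt$. By Fubini's theorem there are distinct $t_0,\dots,t_K$ at which this identity holds for a.e. $s$ and $\ell(\cdot,t_l)$ is a polynomial. Solving the Vandermonde system shows that each $a_k$ is a polynomial. ∎

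We say that $P(s,t)$ has *location form in $t$* if $P(s,t)=A(s)+f(t-\mu(s))$ for polynomials $A,f,\mu$. We use the standard fact that near $+\infty$ (and likewise near $-\infty$) a semialgebraic function of one variable is either zero or asymptotic to $c|s|^\alpha$ with $c\ne0$ and $\alpha\in\mathbb Q$ [2].

**Lemma B.2.** *Let $P$ be a real polynomial with $Z(s)=\int e^{P(s,t)}dt<\infty$ for a.e. $s$. Suppose $P$ does not have location form in $t$. Then:*

1. *there are $c,\beta>0$ with $\sup_te^{P(s,t)}/Z(s)\ge c|s|^\beta$ for all large $|s|$;*
2. *near $+\infty$, $Z$ is not of the form $Qe^B$ with complex polynomials $Q,B$.*

*Proof.* Write $P=\sum_{k\le n}a_k(s)t^k$ with $a_n\ne0$. Integrability forces $n\ge2$ to be even and $a_n(s)<0$ for large $|s|$. Put
$$r(s)=\inf_t\max_{1\le k\le n}|\partial_t^kP(s,t)|^{1/k}.$$

We claim that $r(s)\to\infty$ as $|s|\to\infty$. Otherwise all $\partial_t^kP$ with $k\ge1$ are bounded along a sequence $(s_m,t_m)$ with $|s_m|\to\infty$. Then $a_n$ is constant, so $\mu=-a_{n-1}/(na_n)$ is a polynomial. Since $\partial_t^{n-1}P=n!\,a_n(t-\mu(s))$, the differences $t_m-\mu(s_m)$ are bounded. By Taylor's formula, the polynomials $(\partial_t^kP)(s,\mu(s))$ with $k\ge1$ are bounded along $s_m$, and hence constant. Thus $P$ has location form, a contradiction. As $r$ is semialgebraic, we obtain $r(s)\ge c|s|^\beta$ for large $|s|$, with $c,\beta>0$.

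Let $\varphi(s)=\max_tP(s,t)$, and let $V(s,h)$ be the length of $\{t:P(s,t)\ge\varphi(s)-h\}$. Then
$$Z(s)e^{-\varphi(s)}=\int_0^\infty e^{-h}V(s,h)\,dh .$$
This level set consists of at most $n$ intervals. On one of length $\lambda>0$ we have $|P-\varphi|\le h$. Rescaling and the equivalence of norms on polynomials of degree at most $n$ give $|\partial_t^kP|\le Ch\lambda^{-k}$ there. Hence $V(s,h)\le C'(1+h)/r(s)$.

In the other direction, the integral is at least $e^{-1}V(s,1)$, and $V(s,1)$ is positive and semialgebraic. So, for some $N$ and all large $|s|$,
$$|s|^{-N}\le Z(s)e^{-\varphi(s)}\le C''|s|^{-\beta}. \tag{2}$$
The upper bound is part 1.

If $Z=Qe^B$ near $+\infty$, then (2) shows that $\operatorname{Re}B-\varphi$ tends to $-\infty$ and is $O(\log s)$. No semialgebraic function does this, which proves part 2. ∎

The next lemma is a polynomial instance of the identifiability of additive noise models [7].

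**Lemma B.3.** *Let $e^P$ be a probability density on $\mathbb R^2$, where $P$ has location form in each variable. Then the coordinates are independent or jointly Gaussian.*

*Proof.* Write $P=A(s)+f(t-\mu(s))=B(t)+g(s-\nu(t))$. The functions $e^A,e^f,e^g$ are integrable, so $A,f,g$ have degree at least two. If $\mu$ is constant, the coordinates are independent. Otherwise
$$\mu'(s)f''(t-\mu(s))=\nu'(t)g''(s-\nu(t))\not\equiv0 .$$
Comparing degrees in $t$ and in $s$ gives
$$\deg f-1=(\deg g-1)\deg\nu,\qquad \deg g-1=(\deg f-1)\deg\mu .$$
So $\mu,\nu$ are affine and $\deg f=\deg g=:n$.

Suppose $n>2$. Comparing top homogeneous parts shows that $s-\nu(t)$ is an affine function of $t-\mu(s)$. Then $A(s)-B(t)=\psi(t-\mu(s))$ for a polynomial $\psi$. The mixed derivative gives $\psi''=0$, so $A$ is affine, a contradiction. Hence $n=2$. Then $\deg A\le2$ as well, and $P$ is quadratic. ∎

These lemmas prove Theorem 3.3(i) for $d=2$ without any assumption. If both orderings are admissible, Lemma B.1 makes the joint log-density a polynomial. Both marginals lie in $\mathcal E_K$, so Lemma B.2(2) gives location form in each variable. Lemma B.3 then shows that the two orderings differ by a Gaussian swap.

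### B.2 Non-Cancellation of Normalizing Integrals

#### B.2.1 Tools from differential algebra

Let $\Omega$ be the fraction field of the ring of germs at $+\infty$ of complex-valued real-analytic functions of $y$. It is a differential field with constants $\mathbb C$. By a *Hardy field* we mean a differential subfield consisting of germs of real-valued analytic functions. Each nonzero element of a Hardy field eventually has a constant strict sign. We use four known facts.

**(F1)** [13] The real germs algebraic over a Hardy field form a real closed Hardy field. Adjoining a real antiderivative of an element to a Hardy field gives a Hardy field. (Both operations preserve analyticity, the first by the implicit function theorem.)

Consider finite towers $\mathcal H_0\subset\mathcal H_1\subset\cdots$, where $\mathcal H_0$ is the real closure of $\mathbb R(y)$, and $\mathcal H_{l+1}$ is the real closure of $\mathcal H_l(\tau_l)$ with $\tau_l'\in\mathcal H_l$. Two towers can be concatenated. So the union $\mathcal H$ of all towers is a real closed Hardy field that is closed under integration. Put
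$$F=\mathcal H(\sqrt{-1}),\qquad F_l=\mathcal H_l(\sqrt{-1}).$$
These fields are algebraically closed. The field $F$ is closed under integration, and $F_0$ is the field of algebraic functions.

Let $T$ be the ring of elements of $\Omega$ that satisfy a nonzero homogeneous linear differential equation over $F$. It contains $e^\theta$ for every $\theta\in F$.

A monic linear equation over $M\in\{F,F_l\}$ has analytic coefficients on a half-line, and hence a full set of solutions in $\Omega$. So any finitely many solutions of such equations lie in a Picard–Vessiot extension $L\subset\Omega$ of $M$.

**(F2)** [17, Chapter 1] Let $L/M$ be a Picard–Vessiot extension with constants $\mathbb C$ and with $M$ algebraically closed. Its Galois group $\Gamma$ is a connected linear algebraic group with fixed field $M$. The elements of $L$ that satisfy a homogeneous linear equation over $M$ form a differential ring $R$ with fraction field $L$. This ring has no nonzero proper differential ideal. It is isomorphic to $M\otimes_{\mathbb C}\mathbb C[\Gamma]$, and hence is Noetherian and normal. Each $\Gamma$-orbit in $R$ spans a finite-dimensional algebraic representation.

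**(F3)** [11, Chapter VI] Intermediate differential fields of a Picard–Vessiot extension $L/M$ correspond to closed subgroups of its Galois group. If $M\subset M'\subset\Omega$ are differential fields, then $LM'/M'$ is Picard–Vessiot, and restriction identifies its group with $\mathrm{Gal}(L/L\cap M')$. If $M'$ is the algebraic closure of $M$, this subgroup is the identity component.

**(F4)** [6, 15] If $g$ and $1/g$ satisfy homogeneous linear differential equations over a differential field of characteristic zero, then $g'/g$ is algebraic over that field. In particular, $g'/g\in F$ for every unit $g$ of $T$.

#### B.2.2 Polynomial exponential families over $F$

**Lemma B.4.** *Let $\theta_0,\dots,\theta_K\in\mathcal H$, and suppose that $Z(y)=\int\exp\big(\sum_j\theta_j(y)w^j\big)dw$ is finite for a.e. large $y$. Then $Z$ is a positive analytic germ. It satisfies a homogeneous linear equation over any differential subfield of $F$ containing the $\theta_j$.*

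*Proof.* Let $\theta_n$ be the last nonzero coefficient. It eventually has a strict sign, so $n\ge2$ is even and $\theta_n<0$ eventually. Hence the integrals $I_l=\int w^l\exp(\sum_j\theta_jw^j)\,dw$ are analytic for large $y$, and $I_l'=\sum_j\theta_j'I_{l+j}$. Integration by parts gives
$$lI_{l-1}+\sum_{j=1}^nj\theta_jI_{l+j-1}=0\qquad(l\ge0).$$
So the span of all $I_l$ over the given field is generated by $I_0,\dots,I_{n-2}$, and it is closed under differentiation. The derivatives of $Z=I_0$ are therefore linearly dependent. ∎

**Lemma B.5.** *Let $\theta_0,\dots,\theta_K$ be real-valued analytic germs. If $g_w=\exp(\sum_j\theta_jw^j)$ lies in $T$ for all $w$ in an uncountable set $W\subset\mathbb R$, then $\theta_1,\dots,\theta_K\in\mathcal H$.*

*Proof.* Choose distinct $w_0,\dots,w_K\in W$ and a Picard–Vessiot extension $L/F$ containing all $g_{w_l}$. Let $R=T\cap L$, and put
$$h_w=g_w'/g_w=\sum_j\theta_j'w^j .$$
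Vandermonde inversion gives $\theta_j'\in L$. So $h_w\in L$ for every $w$.

Let $\mathfrak p$ be a prime of height one in $R$. By (F2), $R_{\mathfrak p}$ is a discrete valuation ring. Let $\operatorname{ord}$ be its valuation and $z$ a uniformizer. The derivation preserves $R_{\mathfrak p}$, so it lowers $\operatorname{ord}$ by at most one. Moreover $z'$ is a unit of $R_{\mathfrak p}$, since otherwise $\mathfrak p$ would be a differential ideal.

Fix $w\in W$. The ratios $D_l=g_w^{(l)}/g_w$ lie in $L$ and satisfy $D_0=1$ and $D_{l+1}=D_l'+h_wD_l$. Since $g_w\in T$, there is a relation
$$D_n+\sum_{l<n}a_lD_l=0,\qquad a_l\in F. \tag{3}$$
If $\operatorname{ord}h_w=-m\le-2$, then $\operatorname{ord}D_l=-ml$ by induction, which contradicts (3). Thus $zh_w/z'\in R_{\mathfrak p}$. Let $c(w)$ be its image in the residue field.

The elements $Q_l=z^lD_l$ satisfy $Q_{l+1}=zQ_l'+(zh_w-lz')Q_l$. So they lie in $R_{\mathfrak p}$, and in the residue field
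$$Q_n=(z')^n\,c(w)\,(c(w)-1)\cdots(c(w)-n+1).$$
Multiplying (3) by $z^n$ shows that this is zero. Hence $c(w)$ is a nonnegative integer for every $w\in W$.

By Vandermonde inversion, $z\theta_j'/z'\in R_{\mathfrak p}$ for all $j$, so $c(w)$ is a polynomial in $w$ over the residue field. It takes some value infinitely often, and is therefore constant. Writing $g_{w_l}$ as a power of $z$ times a unit shows that $c(w_l)=\operatorname{ord}g_{w_l}$.

Thus $g_{w_l}/g_{w_0}$ has order zero at every prime of height one. As $R$ is Noetherian and normal, this ratio is a unit of $R$. By (F4), $h_{w_l}-h_{w_0}\in F$ for all $l$. Solving for the coefficients gives $\theta_j'\in F$ for $j\ge1$. These germs are real and $\mathcal H$ is closed under integration, so $\theta_j\in\mathcal H$. ∎

We now apply these lemmas to a chain of conditionals. A measurable function is identified with an analytic germ when the two agree a.e. near $+\infty$. In the next lemma, "a.e. $\boldsymbol u_{\le k}$" is meant in the iterated sense: for a.e. $u_1$, for a.e. $u_2$, and so on.

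**Lemma B.6 (Non-cancellation).** *Suppose that the density of $Y$, the conditional densities of $U_k$ given $(Y,\boldsymbol U_{<k})$ for $k=1,\dots,r$, and the conditional density of $Y$ given $\boldsymbol U_{\le r}$ all lie in $\mathcal E_K$. Let $\rho_k(y;\boldsymbol u_{\le k})$ be the joint density of $(Y,\boldsymbol U_{\le k})$. Then for $0\le k\le r$ and a.e. $\boldsymbol u_{\le k}$, the function $\rho_k(\cdot\,;\boldsymbol u_{\le k})$ is a positive analytic germ with logarithmic derivative in $F$.*

*Proof.* We first show by downward induction that $\rho_k(\cdot\,;\boldsymbol u_{\le k})$ is a positive germ in $T$ for a.e. $\boldsymbol u_{\le k}$. For $k=r$ it is the exponential of a polynomial.

Assume the claim for $k$, and fix $\boldsymbol u_{<k}$ such that it holds for a.e. $u_k=w$. Suppressing $\boldsymbol u_{<k}$, write
$$\rho_k(y;w)=\rho_{k-1}(y)\,\frac{\exp\big(\sum_{j=1}^K\theta_j(y)w^j\big)}{Z(y)},$$
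where $Z$ is the normalizing integral. Put $\theta_0=\log(\rho_{k-1}/Z)$. Taking logarithms at $K+1$ suitable values of $w$ shows that $\theta_0,\dots,\theta_K$ are analytic germs. Lemma B.5 gives $\theta_1,\dots,\theta_K\in\mathcal H$, and Lemma B.4 then gives $Z\in T$. Hence, for a.e. $w$,
$$\rho_{k-1}=\rho_k(\cdot\,;w)\cdot Z\cdot\exp\Big(-\sum_{j\ge1}\theta_jw^j\Big) \tag{4}$$
is a product of three positive germs in $T$. This completes the induction.

Now $\rho_0$ is the exponential of a polynomial, so it is a unit of $T$. By (4), $\rho_k$ divides $\rho_{k-1}$ in $T$. Upward induction shows that every $\rho_k$ is a unit, and (F4) finishes the proof. ∎

#### B.2.3 Entire functions with logarithmic derivative in $F$

**Lemma B.7.** *Let $H\ne0$ be an entire function that satisfies a homogeneous linear equation over $\mathbb C(y)$. If $H'/H\in F$, then $H=Qe^B$ for polynomials $Q,B$.*

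*Proof.* Let $L/F_0$ be a Picard–Vessiot extension containing $H$, with group $\Gamma$. Choose a tower with $H'/H\in F_m$, and let $\Gamma_l=\mathrm{Gal}(LF_l/F_l)\subset\Gamma$.

*Step 1: every torus of $\Gamma$ lies in $\Gamma_m$.* Suppose a torus lies in $\Gamma_l$. The extension $F_l(\tau_l)/F_l$ is trivial or has group $(\mathbb C,+)$, so no differential field lies strictly between its ends. By (F3), adjoining $\tau_l$ either leaves $\Gamma_l$ unchanged or replaces it with the kernel of $\gamma\mapsto\gamma\tau_l-\tau_l$. This algebraic homomorphism to $(\mathbb C,+)$ is trivial on tori. Passing to the algebraic closure $F_{l+1}$ takes the identity component, which still contains the torus.

*Step 2: $\Gamma$ acts unipotently up to a character.* Let $V$ be the span of the orbit $\Gamma H$. The group $\Gamma_m$ fixes $H'/H$, so it multiplies $H$ by constants. Let $D$ be a torus of $\Gamma$. Applying Step 1 to the conjugates of $D$ shows that every $\gamma H$ is a weight vector for $D$. The orbit is irreducible and lies in the finite union of the weight spaces of $D$, so it lies in one of them. Thus $D$ acts on $V$ by scalars.

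Every semisimple element of a connected linear algebraic group lies in a torus. So each $\gamma\in\Gamma$ acts on $V$ as a scalar times a unipotent map. The image of $\Gamma$ in $\mathrm{PGL}(V)$ is unipotent, and its image in $\mathrm{GL}(V)$ is therefore connected and solvable. The Lie–Kolchin theorem gives a common eigenvector $\xi\in V$. Then $\xi'/\xi\in F_0$, and $\Gamma$ acts unipotently on $\xi^{-1}V$.

*Step 3: expansion at infinity.* Let $\mathcal P\supset F_0$ be the field of convergent Puiseux series in $1/y$. Termwise integration and integration by parts show that $\mathcal P[\log y]$ is closed under antiderivatives.

Every finite-dimensional $\mathbb C$-subspace $W\subset L$ on which $\Gamma$ acts unipotently lies in $\mathcal P[\log y]$. Indeed, if $W\ne0$, it contains a fixed vector $a\ne0$, and $a\in F_0$. The map $g\mapsto(g/a)'$ is equivariant and kills $a$, so the claim follows by induction on $\dim W$.

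Applying this to $\xi^{-1}V$ and integrating $\xi'/\xi$, we obtain
$$H(y)=e^{b(y)}y^\lambda\sum_{l=0}^Ng_l(y)(\log y)^l,\qquad b,g_l\in\mathcal P,\quad\lambda\in\mathbb C .$$
By analytic continuation this holds for all large $|y|$ with $|\arg y|\le\pi$. There the sum is uniformly asymptotic to its leading term $cy^\alpha(\log y)^l$, with $c\ne0$. So $H$ has finitely many zeros and finite order. Hadamard's factorization theorem gives $H=Qe^B$. ∎

### B.3 Multivariate Case ($d>2$)

Let $Y=X_j$ be last in the true ordering. Write a competing admissible ordering as
$$(\boldsymbol X_S,\;Y,\;U_1,\dots,U_r),$$
and choose $K$ large enough for both models. Let $q_k$ be the conditional density of $Y$ given $(\boldsymbol X_S,\boldsymbol U_{\le k})$, so that $q_r=p_j$.

**Proposition B.8.** *Let $1\le k\le r$, and suppose that $q_k\in\mathcal E_K$ a.e. Then for a.e. $(\boldsymbol x_S,\boldsymbol u_{<k})$, either the section of $q_k$ along $u_k$ is collapsing, or $(Y,U_k)$ is conditionally independent or conditionally bivariate Gaussian.*

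*Proof.* By Lemma B.1, the conditional density of $(U_k,Y)$ is $e^{P(w,y)}$ for a polynomial $P$ of bounded degree. Its coefficients are Borel functions of $(\boldsymbol x_S,\boldsymbol u_{<k})$, and the conclusion is a semialgebraic condition on them. By Tonelli's theorem it suffices to prove the conclusion a.e. in the iterated sense.

For a.e. $\boldsymbol x_S$, Lemma B.6 applies to the conditional law of $(Y,U_1,\dots,U_r)$. We may therefore assume that
$$H(y)=\int e^{P(w,y)}dw,$$
which is a constant multiple of $\rho_{k-1}$, satisfies $H'/H\in F$.

Suppose the section is not collapsing. Then it is a location family, so its peak height is constant. Lemma B.2(1) gives $P=A(w)+f(y-\mu(w))$. If $\mu$ is constant, the pair is independent.

Suppose $\mu$ is not constant. Both $A$ and $f$ have positive even degree and a negative leading coefficient. So $P$ has even degree in $w$, and its leading coefficient in $w$ is a negative constant. It follows that $H$ is entire. By Lemma B.4, $H$ satisfies a homogeneous linear equation over $\mathbb C(y)$, and Lemma B.7 gives $H=Qe^B$. By Lemma B.2(2), $P$ also has location form in $w$. Lemma B.3 completes the proof. ∎

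**Proposition B.9.** *Under Assumption 3.2, for every $k$ and a.e. $(\boldsymbol x_S,\boldsymbol u_{<k})$, the pair $(Y,U_k)$ is conditionally independent or conditionally bivariate Gaussian.*

*Proof.* **Node $j$ satisfies (a).** Suppose some $U_k$ is a parent of $Y$ in $G$, and take the largest such $k$. Then $q_k=p_j$. By Proposition B.8, almost every section along $u_k$ is collapsing, constant, or linear Gaussian. This makes $U_k\to Y$ exceptional, a contradiction. So $\mathrm{pa}(j)\subset S$, and $Y$ is independent of $(U_1,\dots,U_r)$ given $\boldsymbol X_S$.

**Node $j$ satisfies (b).** We prove the proposition by downward induction on $k$, together with the following statement.

> $(*_k)$ For a.e. $(\boldsymbol x_S,\boldsymbol u_{\le r})$, either $q_k=p_j$, or both are Gaussian and the variance of $q_k$ is at least that of $p_j$.

Statement $(*_r)$ is trivial. Assume $(*_k)$. Then $q_k\in\mathcal E_K$ a.e., so Proposition B.8 applies, and we must exclude its collapsing alternative.

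By Fubini's theorem, for a.e. $(\boldsymbol x_S,\boldsymbol u_{<k})$ we can choose $\boldsymbol u_{>k}$ with two properties. First, the alternative in $(*_k)$ holds for a.e. $u_k$. Second, the section of $p_j$ along $u_k$ is neither collapsing nor pinched. (If $U_k$ is not a parent, that section is constant and the second property is automatic.)

Suppose the section of $q_k$ is collapsing. The coefficients of $y^3,\dots,y^K$ in $\log q_k$ are polynomials in $u_k$, which leaves two cases.

- If one of them is nonzero, then $q_k$ is non-Gaussian for a.e. $u_k$. By $(*_k)$, the section of $p_j$ equals that of $q_k$, so it is collapsing.
- If all of them vanish, the section of $q_k$ is Gaussian, and it is pinched by Lemma A.1(3). By $(*_k)$, the section of $p_j$ is Gaussian with no larger variance, so it is pinched.

Both cases contradict the choice of $\boldsymbol u_{>k}$. Hence the pair $(Y,U_k)$ is independent or Gaussian.

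Where it is independent, $q_{k-1}=q_k$. Where it is Gaussian, $q_{k-1}$ and $q_k$ are both Gaussian, and the variance of $q_{k-1}$ is at least that of $q_k$. In each case $(*_k)$ implies $(*_{k-1})$. ∎

**Proof of Theorem 3.3(i).** Gaussian swaps preserve admissibility, which gives one direction. For the other we induct on $d$, the case $d=1$ being trivial.

By Proposition B.9, we can exchange $Y$ with $U_1$, then with $U_2$, and so on. This moves $Y$ to the end of the competing ordering in at most $d-1$ Gaussian swaps. The first $d-1$ positions now form an admissible ordering for the variables other than $Y$. Their true mechanisms are unchanged and still satisfy Assumption 3.2. By induction, at most $\binom{d-1}2$ further swaps reach the true ordering. Reversing the sequence proves the claim. ∎

### B.4 Identifiability of Moment Causal Graphs

The remaining arguments use only part (i), so they also cover $d=2$ without Assumption 3.2.

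**Proof of Theorem 3.3(ii).** Suppose some admissible ordering is not a topological ordering of $G$. Reach it from the true ordering by Gaussian swaps, and consider the first swap that leaves the set of topological orderings. It exchanges neighbors $i,j$ with $i\to j$ in $G$. As they are neighbors in a topological ordering, there is no other directed path from $i$ to $j$.

Given the earlier variables, the pair has density $p_ip_j$. Where it is independent, the section of $p_j$ along $x_i$ is constant. Where it is Gaussian, that section is linear Gaussian and $p_i$ is Gaussian. So $i\to j$ is reversible. Consequently, if no edge is reversible, every admissible ordering is topological for $G$ and has the true mechanisms.

Conversely, let $i\to j$ be reversible. Since it is the only directed path from $i$ to $j$, no ancestor of $j$ other than $i$ descends from $i$. So there is a topological ordering that lists these other ancestors, then $i$, then $j$. Exchanging $i$ and $j$ in it is a Gaussian swap, and the new mean graph cannot contain $i\to j$.

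The true mean graph does contain $i\to j$. Indeed, a non-null set of sections along this edge are non-constant, and these are linear Gaussian with nonzero slope. Hence $G^M$ is not identifiable. ∎

**Proof of Theorem 3.3(iii).** By part (i), it suffices to examine one Gaussian swap, of neighbors $i$ and $j$. The mechanisms of all other nodes are unchanged. Fix the values of the variables before the pair.

If the pair is independent, the mechanisms of $i$ and $j$ are unchanged too. If the pair is Gaussian, both mechanisms are Gaussian before and after the swap, so their standardized laws remain $\mathcal N(0,1)$. Thus every $c^{(k)}$ with $k\ge3$ is unchanged as a function on $\mathbb R^d$, and so is $G^{(k)}$.

Finally, if the mechanism of $i$ or of $j$ is non-Gaussian a.e., the Gaussian case occurs only on a null set. The whole mechanism is then unchanged. ∎
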